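# A Principal Angle of Logarithmic Order Lets $l_1$ Regression Correct a Constant Fraction of Randomly Located Outliers

Claude

*Autonomous unpublished manuscript*

***Abstract*—Mitra, Veeraraghavan and Chellappa analyzed robust regression through $\theta_k$, the smallest principal angle between the regressor subspace and the $k$-dimensional coordinate subspaces. Their theory uses an angle of order $2k$ to correct $k$ outliers. We ask what an angle guarantees when the outliers are located at random and far outnumber its order. For every $N\times D$ regressor matrix, we show that an angle $\theta$ of order $\lceil\log D\rceil$ lets $l_1$ regression correct a fraction $\Phi(-C\cot\theta)$ of randomly located outliers with adversarial values. Here $\Phi$ is the normal distribution function and $C$ is an absolute constant. No incoherence is assumed, and $N$ may be proportional to $D$. The fraction is optimal at every angle, up to the value of $C$, and the order $\log D$ cannot be lowered. We also show that every regressor matrix that is stable under random erasures lets $l_1$ regression correct random errors, with no dependence on the dimension.**

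***Index Terms*—Principal angles, random erasures, robust regression, sparse representation.**

## I. Introduction

In robust regression the $N\times D$ regressor matrix comes from the data, so a recovery guarantee should apply to a fixed, arbitrary matrix. Mitra, Veeraraghavan and Chellappa [1] gave such a guarantee: $l_1$ regression corrects any $k$ outliers if $\cos\theta_{2k}<2/3$. Their experiments concern a different regime, in which a constant fraction of the observations is corrupted at random locations. Applying their theorem there requires an angle of order proportional to $N$, and many matrices have no positive angle of that order.

We ask how many randomly located outliers are covered by an angle of low order. The answer changes at order $\log D$. An angle of order $o(\log D)$ guarantees no positive fraction. An angle of order $\log D$ guarantees a positive fraction, which we determine up to one absolute constant. Table I summarizes the results.

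**Table I.** Conditions for exact recovery by $l_1$ regression.

| Outliers | Assumption | Outliers corrected |
|---|---|---|
| Any locations and values [1] | $\cos\theta_{2k}<2/3$ | $k$ |
| Random locations, any values | $\theta_{\lceil\log D\rceil}\ge\theta$ | fraction $\Phi(-C\cot\theta)$ |
| Random locations and signs | $\theta_{\lceil\log D\rceil}\ge\theta$ | fraction $1-C\cot\theta$ |
| Random locations, any values | stability under random erasures | a constant fraction |

### A. Contributions

- Theorem II.1 converts an angle of any order into a guarantee for randomly located outliers, for every regressor matrix.
- Theorem II.2 shows that, at order $\log D$, the dependence on the angle is optimal from $0^\circ$ to $90^\circ$.
- Theorem II.3 and Corollary II.1 show that stability with known outlier locations implies recovery with unknown ones, and that an angle of logarithmic order characterizes this stability.

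### B. Prior Work

Worst-case conditions such as those of [1], [2] concern sets at least as large as the outlier set. The known results for random outliers fall into four groups.

1. *Random matrices.* The results of [3]–[5] concern particular random ensembles.
2. *Small leverage.* For an arbitrary matrix one can use row-sampling bounds in $l_1$ [6], [7] and $l_2$ [8]. In general they require every Lewis weight or leverage score to be $O(1/\log D)$, which forces $N\gtrsim D\log D$.
3. *Well-spread matrices.* The results of [9] assume a large angle of order at least $D$.
4. *Flat projections.* Chen et al. [10] recently proved that the Gaussian phase transition holds, for random signs, when every column of the centered hat matrix has $l_4$ norm $O(N^{-1/4})$. The results on random submatrices in [11]–[13] also assume that the off-diagonal entries tend to zero.

The closest work is [10], whose threshold is more precise than ours within its class. The matrices in that class have $\cos^2\theta_{\lceil\log D\rceil}=D/N+o(1)$, so they satisfy our hypothesis. Our hypothesis also permits unequal leverages and off-diagonal entries of constant size, and fitted vectors with only $O(\log D)$ nonzero entries. We also allow adversarial signs. The small-leverage condition is the case $k=1$ of Theorem II.1. A passage from erasures to errors is known for binary codes under maximum-likelihood decoding [14]; ours is over the reals, and the decoder is a linear program.

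The proofs borrow several ideas. Controlling $l_1$ sampling by a Gaussian width follows [6]. Lyubarskii and Vershynin [15] obtained bounded frame coefficients for every vector from an angle of linear order. We obtain them for a Gaussian vector, using a random walk in the cube in the spirit of [16]. Completing a martingale to a Gaussian vector is a device of Maurey (see [17]). The conjugation in Lemma III.1 is modeled on Combes and Thomas [18], with polynomial degree in place of distance.

### C. Outline of the Paper

Section II states the results. Section III proves the main theorem. Section IV proves its sharpness and the statements about erasures.

## II. Robust Regression With Randomly Located Outliers

The model is
$$y=Xw+s+n,$$
where $X\in\mathbb R^{N\times D}$ has full column rank, $s$ holds the outliers and $n$ is dense noise. Let the columns of $Q$ be an orthonormal basis of $V=\mathrm{span}(X)$, and let $q_1,\dots,q_N\in\mathbb R^D$ be the rows of $Q$. For $a\in\mathbb R^N$ put
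$$G(a)=\sum_i a_iq_iq_i^T .$$
The map $G$ is linear and order preserving, and $G(1)=I$. The smallest principal angle $\theta_T$ between $V$ and the coordinate subspace of a set $T$ satisfies
$$\cos^2\theta_T=\|G(1_T)\|,\qquad \sin^2\theta_T=\lambda_{\min}G(1_{T^c}).$$
As in [1], $\theta_k=\min_{|T|\le k}\theta_T$ and $\delta_k=\cos\theta_k$. Splitting a set into $j$ parts gives
$$\delta_{jk}\le\sqrt j\,\delta_k. \tag{1}$$

A *random set of rate* $f\in(0,1)$ contains each index independently with probability $f$. We write $\Phi$ and $\varphi$ for the standard normal distribution function and density. The letters $C,C_0$ denote absolute constants.

We say that $s$ has *margin* $\gamma>0$ if
$$\|s+v\|_1\ge\|s\|_1+\gamma\|v\|_1\quad\text{for all }v\in V. \tag{2}$$
A margin controls both convex estimators of [1]. These are $l_1$ regression, which minimizes $\|y-X\hat w\|_1$, and basis pursuit robust regression (BPRR), which minimizes $\|\hat s\|_1$ subject to $\|y-X\hat w-\hat s\|_2\le\epsilon$.

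*Fact II.1:* Suppose that $s$ has margin $\gamma$. Then $l_1$ regression satisfies $\|X(w-\hat w)\|_1\le2\|n\|_1/\gamma$, so it is exact when $n=0$. If $\|n\|_2\le\epsilon$, BPRR satisfies $\|X(w-\hat w)\|_1\le2\sqrt N\epsilon/\gamma$.

*Proof:* Put $v=X(w-\hat w)$. Optimality and the triangle inequality bound $\|s+v\|_1-\|s\|_1$ by $2\|n\|_1$ in the first case and by $2\sqrt N\epsilon$ in the second. Now apply (2). ∎

### A. Recovery From an Angle of Low Order

**Theorem II.1:** Let $k\ge1$ and $\theta_k>0$, and put
$$\omega=\cot\theta_k\,\sqrt{1+\frac{\log D}{k}} .$$
Let $T$ be a random set of rate $f$. Each of the following holds with probability at least $1-e^{-k}/D$.

1. If $f\le\Phi(-C\omega)$, every $s$ supported on $T$ has margin $(1-2f)/2$.
2. Let $\sigma_1,\dots,\sigma_N$ be independent uniform signs, independent of $T$. If $f\le1-C\omega$, every $s$ supported on $T$ with $\sigma_is_i\ge0$ for all $i$ has margin $(1-f)/2$.

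For example, assume the hypothesis $\delta_{2k}<2/3$ of [1], with $2k\ge\log D$. At order $2k$ we then have $\omega<1.3$. The hypothesis that corrects $k$ arbitrary outliers therefore also corrects an absolute fraction of all $N$ observations, when their locations are random.

To state the sharpness result, fix $\theta\in(0,\pi/2)$. Consider all sequences of matrices with $D\to\infty$ and $\theta_{\lceil\log D\rceil}\ge\theta$. Let $f^*(\theta)$ be the supremum of the rates $f$ such that, along every such sequence and with probability tending to one, noiseless $l_1$ regression has the unique solution $w$ for all $s$ supported on $T$.

**Theorem II.2:** For every $\theta\in(0,\pi/2)$,
$$\Phi(-C\cot\theta)\le f^*(\theta)\le\Phi\left(-\tfrac14\cot\theta\right).$$
If the order $\lceil\log D\rceil$ is replaced by an order $o(\log D)$, no positive rate is guaranteed.

Thus $1/2-f^*(\theta)$ is of order $\cos\theta$ near $90^\circ$, and $\log(1/f^*(\theta))$ is of order $\theta^{-2}$ near $0^\circ$.

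### B. Known and Unknown Outlier Locations

If $T$ is known, we can erase those observations and use least squares. The worst error $\|X(w-\hat w)\|_2$ over $\|n\|_2\le\epsilon$ is then $\epsilon/\sin\theta_T$. So a lower bound on $\theta_T$ expresses stability under erasures. This random angle obeys a triangle inequality.

*Proposition II.1:* Let $T$ be a random set of rate $\sin^2\alpha$, where $0<\alpha\le\theta_k$. Then
$$\mathbb E\cos^{4k}\theta_T\le D\cos^{4k}(\theta_k-\alpha).$$

In particular, if $k/\log(2D)\to\infty$, then $\theta_T\ge\theta_k-\alpha-o(1)$ with probability tending to one. With $D/N$ in place of $\cos^2\theta_k$, this bound is the spectral edge of Wachter's law for a uniformly random subspace [19].

Stability under erasures is by itself enough for $l_1$ regression, although that estimator is not told the locations.

**Theorem II.3:** Suppose that a random set $T_0$ of rate $f_0$ satisfies $\mathbb P(\theta_{T_0}\ge\theta)\ge3/4$, where $\theta>0$. Let $L\ge1$ and
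$$f\le\Phi\left(-CL\,\frac{\sqrt{\log(e/f_0)}}{\sin\theta}\right).$$
Then, with probability at least $1-2e^{-L^2}$, every $s$ supported on a random set of rate $f$ has margin $(1-2f)/2$.

*Corollary II.1:* For a sequence of matrices with $D\to\infty$, the following are equivalent. Each statement is required for all large $D$, with constants independent of $D$.

1. There are $c,\theta>0$ with $\theta_{\lceil c\log D\rceil}\ge\theta$.
2. There are $f,a,\theta'>0$ such that a random set $T$ of rate $f$ has $\theta_T\ge\theta'$ with probability at least $1-D^{-a}$.
3. There are $f,a,\theta'>0$ such that, with probability at least $1-D^{-a}$, both $\theta_T\ge\theta'$ and every $s$ supported on $T$ has margin $1/4$.

## III. Proof of the Main Theorem II.1

Let $K=\{v\in V:\|v\|_1=1\}$, let $g$ be a standard Gaussian vector in $\mathbb R^N$, and define
$$W=\mathbb E\max_{v\in K}\langle g,v\rangle,\qquad \Delta=\max_{v\in K}\|v\|_2 .$$
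We first show that $\theta_k$ controls $G(\xi)$ for independent random weights $\xi_i$. We then use these weights to bound $W$, and finally pass from $W$ to a margin.

We use three standard facts [20]. In the first two, $F$ is a $\Delta$-Lipschitz function of a standard Gaussian vector.

- (G1) $\mathbb Ee^{x(F-\mathbb EF)}\le e^{x^2\Delta^2/2}$ for all real $x$.
- (G2) If $\mathbb P(F\le m)\ge1/2$, then $\mathbb P(F>m+\Delta t)\le\Phi(-t)$ for $t\ge0$.
- (G3) $\mathbb E\max_{v\in K}\sum_ig_i|v_i|\le W$, by the Sudakov–Fernique inequality.

We also put $\psi(t)=2\Phi(t)-1$. This function is odd and increasing, and
$$\tfrac23\min(t,1)\le\psi(t)\le\tfrac45t\qquad(t\ge0). \tag{3}$$

### A. Independent Random Weights

Let $\xi_1,\dots,\xi_N$ be independent and bounded. We work in the Hilbert space of square-integrable $\mathbb R^D$-valued functions of $\xi$, on which $G=G(\xi)$ acts by multiplication. In this subsection, norms and inner products of random variables are those of $L^2$.

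Let $\mathbb E_i$ average over $\xi_i$. Each $p$ has the orthogonal Efron–Stein decomposition [21]
$$p=\sum_{A\subseteq\{1,\dots,N\}}p_A,\qquad p_A=\prod_{i\in A}(I-\mathbb E_i)\prod_{i\notin A}\mathbb E_i\;p .$$
We say that $p$ has degree at most $k$ if $p_A=0$ whenever $|A|>k$. Write
$$q_i^Tp=m_i+d_i,\qquad m_i=\mathbb E_i\,q_i^Tp .$$
By orthogonality,
$$\sum_i\|m_i\|^2=\sum_A\langle p_A,G(1_{A^c})p_A\rangle\ge\sin^2\theta_k\sum_{|A|\le k}\|p_A\|^2 . \tag{4}$$
Also $\sum_i(\|m_i\|^2+\|d_i\|^2)=\|p\|^2$. Hence
$$\sum_i\|d_i\|^2\le\delta_k^2\|p\|^2\quad\text{if $p$ has degree at most }k. \tag{5}$$

*Lemma III.1:* Let $\theta_k>0$. Let the $\xi_i$ be independent with values in $(0,1]$, and suppose that $\mathbb E(1/\xi_i)\le1+\nu$, where $0<\nu\le1$. Then
$$\mathbb P\left(\lambda_{\min}G(\xi)<\tfrac14\sin^2\theta_k\right)\le D\nu^{k/2}.$$

*Proof:* Put $t=2/\sqrt\nu$ and $Up=\sum_At^{|A|}p_A$. Then $U=\prod_iU_i$, where the operators $U_i=\mathbb E_i+t(I-\mathbb E_i)$ are commuting, self-adjoint and invertible. We claim that
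$$\langle Up,GU^{-1}p\rangle\ge0\quad\text{for every }p. \tag{6}$$

For $j\ne i$, the operator $U_j$ commutes with multiplication by $\xi_i$. The left side of (6) therefore equals $\sum_i\mathbb E\,\xi_i(m_i+td_i)(m_i+d_i/t)$. Averaging the $i$th term over $\xi_i$ gives
$$m_i^2\,\mathbb E\xi_i+\mathbb E_i(\xi_id_i^2)+(t+1/t)\,m_i\,\mathbb E_i(\xi_id_i). \tag{7}$$
Let $c=1/\mathbb E(1/\xi_i)$. Since $\mathbb E\xi_i\le1$,
$$\mathbb E\frac{(\xi_i-c)^2}{\xi_i}=\mathbb E\xi_i-c\le(1-c)\,\mathbb E\xi_i\le\frac{\nu}{1+\nu}\,\mathbb E\xi_i .$$
Since $\mathbb E_id_i=0$, the Cauchy–Schwarz inequality gives
$$|\mathbb E_i(\xi_id_i)|^2=|\mathbb E_i((\xi_i-c)d_i)|^2\le\frac{\nu}{1+\nu}\,\mathbb E\xi_i\;\mathbb E_i(\xi_id_i^2).$$
We have $(t+1/t)^2\le4(1+\nu)/\nu$. So the last term of (7) is at most the sum of the first two in absolute value, and (6) follows.

Fix a unit vector $z\in\mathbb R^D$ and put $p_x=e^{-xG}z$ for $x\ge0$. Applying (6) to $Up_x$ gives
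$$\frac{d}{dx}\|Up_x\|^2=-2\langle U^2p_x,Gp_x\rangle\le0 .$$
Thus $\|Up_x\|\le\|Uz\|=1$, and
$$\sum_{|A|>k}\|(p_x)_A\|^2\le\eta:=(\nu/4)^{k+1}. \tag{8}$$

For any $p$, Cauchy–Schwarz gives $m_i^2\le2\,\mathbb E_i[\xi_i(q_i^Tp)^2]$. Combining this with (4) and (8),
$$\frac{d}{dx}\|p_x\|^2=-2\langle p_x,Gp_x\rangle\le-\sin^2\theta_k\,(\|p_x\|^2-\eta).$$
Hence $\|p_x\|^2\le e^{-x\sin^2\theta_k}+\eta$. Choose $x$ with $e^{-x\sin^2\theta_k}=\eta$, and sum over an orthonormal basis of vectors $z$. We obtain $\mathbb E\,\mathrm{tr}\,e^{-2xG}\le2D\eta$.

On the event in the statement, this trace exceeds $\eta^{1/2}$. By Markov's inequality the event has probability at most $2D\eta^{1/2}\le D\nu^{k/2}$. ∎

*Lemma III.2:* Suppose that $|\langle p,Gp\rangle|\le\rho\|p\|^2$ for all $p$ of degree at most $k$. Then the matrix norm of $G(\xi)$ satisfies $\mathbb E\|G(\xi)\|^{2k}\le D\rho^{2k}$. In particular, for independent uniform signs $\sigma_i$,
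$$\mathbb E\|G(\sigma)\|\le2D^{1/(2k)}\delta_k. \tag{9}$$

*Proof:* The compression $\tilde G$ of $G$ to the functions of degree at most $k$ is self-adjoint, with norm at most $\rho$. Multiplication by $G$ raises the degree by at most one. So $G^kz=\tilde G^kz$ for every constant vector $z$. Summing squared norms over an orthonormal basis gives $\mathbb E\,\mathrm{tr}\,G^{2k}\le D\rho^{2k}$.

For signs, neither $m_i^2$ nor $d_i^2$ depends on $\sigma_i$. Hence $\langle p,Gp\rangle=2\sum_i\mathbb E\,\sigma_im_id_i$, and (5) allows $\rho=2\delta_k$. ∎

### B. From Random Weights to the Gaussian Width

*Lemma III.3:*

1. Let $r\ge1$, $0<\mu\le1$ and $\xi_i=\min(1,e^{1+g_i/r})$. If $\mathbb P(\lambda_{\min}G(\xi)<\mu)\le1/4$, then $W\le32r/\sqrt\mu$.
2. If $\delta_1\le b$ and $\mathbb E\|G(\sigma)\|\le b$ for some $b\le1/5$, then $W\le120b$.

*Proof:* We will write a Gaussian vector in $\mathbb R^D$ as a combination of the $q_i$ with bounded coefficients. Fix $\kappa>1$ and $r>0$, and put
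$$\ell=4\kappa r,\qquad\beta=\min(1,\kappa\delta_1).$$

*The walk.* For $u\in(-1,1)^N$ define
$$J=\mathrm{diag}(1-u_i^2),\qquad H=Q^TJ^2Q,\qquad A=\ell^{-1}JQH^{-1}.$$
Let $B$ be a standard Brownian motion in $\mathbb R^D$. Starting from $u(0)=0$, where $H=I$, solve
$$du=JA\,dB$$
until the first time $\tau$ at which $\lambda_{\min}H=\kappa^{-2}$ or some $|u_i|$ equals one. The coefficients are smooth and bounded up to this time.

Before $\tau$ we have $A^TA=\ell^{-2}H^{-1}$, so $\|A\|\le1/(4r)$. The $i$th row $A_i$ also has norm at most $\ell^{-1}\kappa^2\delta_1$. Together these give $\|A_i\|_2\le\beta/(4r)$. By Itô's formula,
$$d\log\left[(1-u_i^2)^2\right]=-4u_i(A\,dB)_i-2(1+u_i^2)\|A_i\|_2^2\,dt. \tag{10}$$
The coefficients in (10) are bounded, so almost surely no $|u_i|$ reaches one in finite time.

Let $a_i$ be the value of $(1-u_i^2)^2$ at time $\min(\tau,1)$. Then
$$\lambda_{\min}G(a)=\kappa^{-2}\quad\text{on the event }\{\tau\le1\}. \tag{11}$$
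Put $M_t=-4r\,\mathrm{diag}(u)A$ for $t<\tau$ and $M_t=0$ afterwards. Let $Z=\int_0^1M_t\,dB_t$. By (10),
$$a_i\ge\exp\left(\frac{Z_i}{r}-\frac{\beta^2}{4r^2}\right). \tag{12}$$

*Reduction to the stopping probability.* We claim that
$$\mathbb P(\tau\le1)\le\tfrac12\quad\Longrightarrow\quad W\le2\ell. \tag{13}$$
Let $F(x)=\max\{\langle x,z\rangle:\|Qz\|_1=1\}$ for $x\in\mathbb R^D$. This function is $\Delta$-Lipschitz, and $\mathbb EF(B_1)=W$.

By construction, $\ell Q^Tdu=dB$. On $\{\tau>1\}$ we therefore have $B_1=\ell Q^Tu(1)$ with $\|u(1)\|_\infty\le1$, so $F(B_1)\le\ell$. Integrating (G2) gives $W\le\ell+\Delta/\sqrt{2\pi}$. Moreover, $F(B_1)$ dominates the absolute value of a centered normal variable with variance $\Delta^2$. Hence $\psi(\ell/\Delta)\ge1/2$, and (3) gives $\Delta\le8\ell/5$. This proves (13).

*Coupling with independent variables.* We have $\|M_t\|\le1$, and each row of $M_t$ has norm at most $\beta$. Let $B'$ be an independent Brownian motion in $\mathbb R^N$, and put
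$$g=Z+\int_0^1(I-M_tM_t^T)^{1/2}\,dB'_t .$$
By Lévy's characterization of Brownian motion, $g$ is a standard Gaussian vector. Conditionally on the whole path $B$, the coordinate $g_i$ is normal with mean $Z_i$ and a variance $\rho_i^2\in[1-\beta^2,1]$.

*Part 1.* Take $\kappa=4/\sqrt\mu$, and define $\xi$ from this $g$. By (12) and $r\ge1$,
$$\mathbb E[\xi_i\mid B]\le\exp\left(1+\frac{Z_i}{r}+\frac1{2r^2}\right)\le e^{7/4}a_i\le6a_i .$$
The function $\lambda_{\min}$ is concave and monotone. So on $\{\tau\le1\}$, (11) gives
$$\mathbb E[\lambda_{\min}G(\xi)\mid B]\le6\lambda_{\min}G(a)=6\mu/16<\mu/2 .$$
On this event, Markov's inequality yields $\mathbb P(\lambda_{\min}G(\xi)<\mu\mid B)\ge1/2$. The hypothesis then gives $\mathbb P(\tau\le1)\le1/2$. Apply (13) with $\ell=16r/\sqrt\mu$.

*Part 2.* Take $\kappa=3$ and $r=5b\le1$. Then $\beta\le3b$, so $\rho_i\ge4/5$ and $\beta^2/(4r^2)\le0.09$. Put $\sigma_i=\mathrm{sign}(g_i)$ and $\xi_i=1+3\sigma_i/(2r)$. Then
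$$\mathbb E[\xi_i\mid B]=1+\frac3{2r}\,\psi(Z_i/\rho_i).$$
By (3), this is at most $0$ if $Z_i\le-r$, at most $1$ if $-r<Z_i\le0$, and at most $1+3Z_i/(2r)$ if $Z_i>0$. In every case it is at most $e^{1+Z_i/r}\le e^{1.09}a_i\le3a_i$.

On $\{\tau\le1\}$ we therefore have
$$1-\frac3{2r}\,\mathbb E[\|G(\sigma)\|\mid B]\le\lambda_{\min}G(\mathbb E[\xi\mid B])\le3\kappa^{-2}=\frac13 .$$
That is, $\mathbb E[\|G(\sigma)\|\mid B]\ge4r/9>2b$. Markov's inequality gives $\mathbb P(\tau\le1)\le1/2$. Apply (13) with $\ell=60b$. ∎

*Lemma III.4:* We have $W\le C_0\omega$ and $\Delta\le k^{-1/2}\cot\theta_k$.

*Proof:* For $r\ge1$, the weights in the first part of Lemma III.3 satisfy
$$\mathbb E(1/\xi_i)-1\le\mathbb E\left[e^{(g_i-r)/r};\,g_i>r\right]\le\mathbb E\,e^{r(g_i-r)}=e^{-r^2/2}.$$
Take $r=3\sqrt{1+k^{-1}\log D}$ and $\mu=\frac14\sin^2\theta_k$. By Lemma III.1, $\mathbb P(\lambda_{\min}G(\xi)<\mu)\le De^{-r^2k/4}\le1/4$. So at every order $k$ with a positive angle,
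$$W\le\frac{192}{\sin\theta_k}\sqrt{1+\frac{\log D}{k}}. \tag{14}$$
We distinguish three cases.

- Suppose that $\delta_k\ge1/2$. Then (14) gives $W\le384\,\omega$.
- Suppose that $\omega\le1/20$, and put $j=\lfloor1+k^{-1}\log D\rfloor$. Then $jk\ge\log D$, and (1) gives $\delta_1\le\delta_{jk}\le\omega$. By (9) at order $jk$, $\mathbb E\|G(\sigma)\|\le4\omega$. The second part of Lemma III.3 gives $W\le480\,\omega$.
- Suppose that $\delta_k<1/2$ and $\omega>1/20$, and put $j=\lfloor1/(4\delta_k^2)\rfloor\ge1/(8\delta_k^2)$. Then $\delta_{jk}\le1/2$. By (14) at order $jk$, $W\le222\sqrt{1+8\omega^2}\le C_0\omega$.

To bound $\Delta$, take $v\in V$ with $\|v\|_2=1$. Let $S$ index its $k$ entries of largest magnitude. Put $a=\|v_S\|_2$, $b=\|v_{S^c}\|_2>0$ and $x=\sqrt k\min_{i\in S}|v_i|\in(0,a]$. Then
$$\|v\|_1\ge\sqrt k\,(x+b^2/x).$$
If $a\ge1/2$, then $x+b^2/x\ge2b\ge b/a$. If $a<1/2$, the expression decreases on $(0,a]$, so it is at least $a+b^2/a=1/a\ge b/a$. Finally, $b/a\ge\tan\theta_k$. ∎

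### C. From the Gaussian Width to a Margin

*Lemma III.5:* Let $x>0$, and let $T$ be a random set of rate $f=\Phi(-t)$. Outside an event of probability $2e^{-x^2/(2\Delta^2)}$, the following hold.

1. If $t\ge8(W+x)$, the first conclusion of Theorem II.1 is true.
2. If $1-f\ge8(W+x)$, the second conclusion is true.

*Proof:* Let $F$ be convex and $\Delta$-Lipschitz with $\mathbb EF(g)\le W$, and let $\mathcal F$ be any $\sigma$-field. By Jensen's inequality, the positive exponential moments of $F(\mathbb E[g\mid\mathcal F])$ are at most those of $F(g)$. So (G1) gives
$$\mathbb P\big(F(\mathbb E[g\mid\mathcal F])>W+x\big)\le e^{-x^2/(2\Delta^2)}. \tag{15}$$

Realize $T$ as $\{i:g_i>t\}$. Then $\mathbb E[g\mid T]=(1_T-f)/c_f$, where $c_f=f(1-f)/\varphi(t)$. Apply (15) to $F(g)=\max_{v\in K}\sum_ig_i|v_i|$, using (G3). Outside the exceptional event,
$$\|v_T\|_1\le f+c_f(W+x)\quad\text{for all }v\in K. \tag{16}$$

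The Mills ratio satisfies $\Phi(-t)/\varphi(t)\le\min(\sqrt{\pi/2},1/t)$ for $t>0$. By symmetry, $c_f\le\sqrt{\pi/2}$ for every $f$. For $t>0$, (3) also gives $tc_f\le2\psi(t)=2(1-2f)$.

In the first case, (16) therefore gives $\|v_T\|_1\le f+(1-2f)/4$ on $K$. For $s$ supported on $T$ and $v\in V$,
$$\|s+v\|_1-\|s\|_1\ge\|v\|_1-2\|v_T\|_1\ge\tfrac12(1-2f)\|v\|_1 .$$

In the second case, fix $T$ and realize $\sigma$ as the sign vector of a new Gaussian vector $g$. Its conditional mean given $(\sigma_i)_{i\in T}$ is $\sqrt{2/\pi}\,\sigma_i$ on $T$ and zero elsewhere. Apply (15) to $F(g)=\max_{v\in K}\langle g,v\rangle$. Outside a second exceptional event, $|\sum_{i\in T}\sigma_iv_i|\le\sqrt{\pi/2}\,(W+x)$ on $K$. Together with (16), this gives
$$\|s+v\|_1-\|s\|_1\ge\sum_{i\in T}\sigma_iv_i+\|v_{T^c}\|_1\ge\left(1-f-\sqrt{2\pi}\,(W+x)\right)\|v\|_1 .$$
The last factor in parentheses is at least $(1-f)/2$. ∎

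*Proof of Theorem II.1:* Apply Lemma III.5 with $x=2\omega$, and take $C=8(C_0+2)$. By Lemma III.4, $8(W+x)\le C\omega$ and $x^2/(2\Delta^2)\ge2(k+\log D)$. The failure probability is at most $2e^{-2k}D^{-2}\le e^{-k}/D$. ∎

## IV. Sharpness and Random Erasures

### A. The Tolerable Fraction of Outliers

*Proof of Theorem II.2:* Put $k=\lceil\log D\rceil$. Then $\omega\le\sqrt2\cot\theta$, so the lower bound follows from Theorem II.1.

For the upper bound, let $X$ be block diagonal, with $D$ copies of one column vector $a$. Each $G(1_T)$ is then diagonal, so $\delta_k^2$ is the share of $\|a\|_2^2$ held by the $k$ largest entries of $a$.

Call a block *bad* if $T$ contains at least half of its $l_1$ mass. If $v$ is the column of a bad block and $s=-v_T$, then $\|s+v\|_1\le\|s\|_1$, and unique recovery fails. The blocks are independent, and badness is monotone in $T$. It therefore suffices to find a rate $f\le\Phi(-\frac14\cot\theta)$ at which the expected number of bad blocks tends to infinity.

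*1) The case $\sin\theta\ge1/4$:* Let $a$ consist of $m=\lceil k/\cos^2\theta\rceil$ ones, so that $\theta_k\ge\theta$. Take $f=\Phi(-\cos\theta)\le\Phi(-\frac14\cot\theta)$. By (3), and since $1-e^{-2x}\ge0.86x$ on $[0,1]$,
$$4f(1-f)=1-\psi(\cos\theta)^2\ge1-0.64\cos^2\theta>e^{-2\cos^2\theta}.$$
By Stirling's formula, a block is bad with probability $[4f(1-f)]^{m/2+o(m)}$. Since $m\sim\log D/\cos^2\theta$, the product of this probability and $D$ tends to infinity.

*2) The case $\sin\theta<1/4$:* Put $h=\lceil4k\sin^2\theta\rceil\le k$. Let $a$ consist of $h$ ones and $2k$ entries equal to $h/(2k)$. Then
$$\sin^2\theta_k=\frac{h(k+h)}{4k^2+2kh}\ge\frac h{4k}\ge\sin^2\theta .$$
The ones carry half of the $l_1$ mass, so a block is bad with probability at least $f^h$. Take $x=1/(4\sin\theta)>1$ and $f=\Phi(-x)\le\Phi(-\frac14\cot\theta)$. Then
$$f\ge\varphi(x+1)\ge\varphi(2x)>e^{-4x^2}.$$
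Since $h\sim\log D/(4x^2)$, we have $Df^h\to\infty$.

Finally, suppose that $k=o(\log D)$. The first construction, used for any $\theta$, has $m=o(\log D)$. Hence $Df^m\to\infty$ for every fixed $f>0$. ∎

### B. The Statements About Erasures

*Proof of Proposition II.1:* Take $\xi=1_T$, and let $p$ have degree at most $k$ and norm one. Write $\sum_i\|d_i\|^2=\sin^2\zeta$. By (5), we may take $0\le\zeta\le\pi/2-\theta_k$.

The variable $m_i$ is independent of $\xi_i$, and $d_i$ is $\xi_i-\sin^2\alpha$ times a variable independent of $\xi_i$. Hence $\|\xi_im_i\|=\sin\alpha\,\|m_i\|$ and $\|\xi_id_i\|=\cos\alpha\,\|d_i\|$. By the triangle inequality,
$$\langle p,Gp\rangle^{1/2}=\Big(\sum_i\|\xi_i(m_i+d_i)\|^2\Big)^{1/2}\le\sin\alpha\cos\zeta+\cos\alpha\sin\zeta=\sin(\alpha+\zeta).$$
Since $\alpha\le\theta_k$, this is at most $\cos(\theta_k-\alpha)$. Apply Lemma III.2. ∎

*Proof of Theorem II.3:* Put $r=\sqrt{2\log(e/f_0)}$, so that $r\ge1$ and $\Phi(-r)\le f_0$. Realize $T_0$ as $\{i:\Phi(g_i)<f_0\}$. The weights in the first part of Lemma III.3 equal one outside $T_0$, so $\lambda_{\min}G(\xi)\ge\sin^2\theta_{T_0}$. That lemma gives $W\le32r/\sin\theta$.

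Testing on a pair $\pm v\in K$ of norm $\Delta$ gives $\Delta\le\sqrt{\pi/2}\,W$. Now apply Lemma III.5 with $x=\sqrt2L\Delta\le2LW$. ∎

*Proof of Corollary II.1:* Statement 3 contains statement 2.

Assume statement 2. Put $c=a/(2\log(1/f))$ and $k=\lceil c\log D\rceil$. A fixed set of size at most $k$ lies in $T$ with probability at least $f^k$, which exceeds $D^{-a}$ for large $D$. So its angle is at least $\theta'$, which is statement 1.

Assume statement 1. Put $k=\lceil c\log D\rceil$ and $\mu=\frac18\sin^2\theta$, and take $f\le\mu e^{-4/c}$. Let $\xi_i=\mu$ on $T$ and $\xi_i=1$ elsewhere. Then $\sin^2\theta_T\ge\lambda_{\min}G(\xi)-\mu$. Lemma III.1 with $\nu=f/\mu$ gives
$$\mathbb P(\sin^2\theta_T<\mu)\le D(f/\mu)^{k/2}\le1/D .$$
Also $\omega$ is bounded along the sequence. After decreasing $f$ by a constant factor, Theorem II.1 gives margin $1/4$ outside another event of probability $1/D$. Statement 3 follows with $a=1/2$. ∎

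## V. Discussion

For randomly located outliers, the angles of [1] are needed only up to order $\log D$. At that order, the fraction that an angle $\theta$ guarantees for $l_1$ regression is a normal tail at a constant multiple of $\cot\theta$.

The results have three limitations. First, the constant $C$ given by our proof is large, so Theorem II.1 does not locate the phase transition of a particular matrix. Second, the angle is necessary for stability under erasures, but we do not claim that it is necessary for noiseless recovery alone. Third, our bounds for dense noise are in the $l_1$ norm, whereas the bound in [1] is Euclidean.

We also leave one question open. The examples of Section IV-A use the order $\lceil\log D\rceil$. When $k/\log D\to\infty$, Proposition II.1 permits every erasure rate below $\sin^2\theta_k$. We do not know whether the tolerable error rate is then also polynomial in the angle.
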